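# Slater's constraint qualification for infinite trigonometric moment programs

Claude

*Autonomous unpublished manuscript*

We ask when the quasi relative interior constraint qualification survives infinitely many equality constraints in the program

$$\inf\{f(x):\ \hat x(n)=b_n\ \ (n\in E\cup\{0\}),\ \ 0\le x\in L_p(\mathbb T)\},$$

where $E\subset\mathbb N$, $1\le p<\infty$, and $f$ is continuous and convex. A strictly positive feasible point guarantees Lagrange multipliers, for $E$ and all its subsets, if and only if real trigonometric polynomials with frequencies in $E$ are controlled in $L_q$ by their negative parts, where $1/p+1/q=1$. For $p=1$ this says that $E$ is not a van der Corput set. The qualification is valid for the primes for every $p$, and for the primes shifted by $\pm1$ for no $p$. For the squares it fails when $p<4/3$. Its validity is not monotone in $p$: for each $p_0\in(1,2)$, there is a set $E$ for which it holds at $p=2$ and fails for all $p<p_0$ and all $2<p<\infty$.

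*Key words:* Constraint qualifications, quasi relative interior, infinite programs, constrained interpolation, van der Corput sets, $\Lambda(q)$ sets.

## 1. Introduction

Borwein and Lewis [3] showed that a feasible point in the quasi relative interior (qri) of a convex set $C$ yields Lagrange multipliers for finitely many affine constraints. Jeyakumar and Wolkowicz [15] call this condition (CQ1), and replace finiteness by local compactness of a polar cone. For infinitely many equations $Ax=b$ they use a condition (CQ5) on the position of $b$ in $A(C)$, which follows from (CQ1) when $A$ has finite rank. Their final example is the infinite constrained interpolation problem of [7]. There the corresponding closedness condition is taken as a hypothesis.

For the nonnegative cone of $L_p$, (CQ1) only asks for a strictly positive interpolant, whereas (CQ5) is hard to check. This suggests a question: *for which infinite systems of interpolation conditions is (CQ1) by itself still a constraint qualification?* We answer it for prescribed Fourier coefficients, where the relevant polar cone is an infinite dimensional subspace and so is never locally compact.

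Duality is known to fail for some infinite systems, see e.g. [2]. Later qri theorems add conditions involving the objective and the optimal value [4, 22], or keep the number of constraints finite [21]. Conditions of closedness type characterize duality for given data [10], but do not say which systems satisfy them under (CQ1).

Our answer is a one-sided norm inequality. For $p=1$ it turns out to be the criterion of Kamae and Mendès France [16] and Ruzsa [19] from the theory of uniform distribution. It also resembles the Fatou–Zygmund property of Sidon sets [8]. We have not found its $L_q$ version in the literature. That version holds for Rudin's $\Lambda(q)$ sets [18], but also for many other sets. Unlike the $\Lambda(q)$ property, it does not pass to smaller exponents.

Section 2 contains the definitions and two lemmas, and Section 3 the characterization. Section 4 treats $p=1$, the primes and the squares. Section 5 studies the dependence on $p$. The results are collected in Section 6.

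## 2. Preliminaries and the one-sided inequality

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $\mathbb N=\{1,2,\dots\}$. Throughout, $1\le p<\infty$, $1/p+1/q=1$, and $L_p$ is the real space $L_p(\mathbb T)$. We write $\phi_\pm=\max(\pm\phi,0)$. Let $C=\{x\in L_p:x\ge0\}$. Then $\operatorname{qri}C=\{x:x>0\text{ a.e.}\}$, see [3]. For $E\subset\mathbb N$, consider

$$(\mathrm P_E)\qquad \inf\{f(x):\ \hat x(n)=b_n\ \ (n\in E\cup\{0\}),\ \ x\in C\},$$

where $f:L_p\to\mathbb R$ is continuous and convex. The constraint qualification is

$$(\mathrm{CQ1})\qquad \text{there is a feasible } u\in\operatorname{qri}C .$$

Put $E_0=E\cup(-E)\cup\{0\}$ and

$$N_E=\{h\in L_p:\hat h=0\text{ on }E_0\},\qquad V_E=N_E^\perp=\{v\in L_q:\hat v=0\text{ off }E_0\}.$$

The equations read $Ax=b$, where $A:L_p\to L_p/N_E$ is the quotient map. The Karush–Kuhn–Tucker condition at $x^*$ is

$$w-v\in\partial f(x^*)\quad\text{for some } v\in V_E,\ \ 0\le w\in L_q,\ \ wx^*=0. \tag{2.1}$$

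**Definition 2.1.** (CQ1) is *valid* for $(E,p)$ if, for all $f$ and all $b$ satisfying (CQ1), every solution of $(\mathrm P_E)$ satisfies (2.1). We let $\mathcal S(E)$ be the set of $p\in[1,\infty)$ such that (CQ1) is valid for $(E',p)$ for every $E'\subset E$.

Passing to subsets is natural, since (CQ1) survives the deletion of equations. It also discards degenerate cases such as $E=\mathbb N$, where $V_E=L_q$. It will be unnecessary for the following sets.

**Definition 2.2.** Let $r_E(m)$ be the number of residue classes modulo $m$ that meet $E_0$. We call $E$ *thin* if $\inf_m r_E(m)/m=0$.

The ratio $r_E(m)/m$ does not increase when $m$ is replaced by a multiple. Taking $m$ to be a product of many primes shows that the squares, and all shifts of the primes, are thin.

Let $\mathcal P_E$ be the space of real trigonometric polynomials with spectrum in $E\cup(-E)$. Let $K_q(E)\le\infty$ be the best constant in

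$$\|\phi\|_q\le K\|\phi_-\|_q\qquad(\phi\in\mathcal P_E). \tag{2.2}$$

These polynomials have mean zero, so $\|\phi\|_1=2\|\phi_-\|_1$.

For $s>2$, $E$ is a $\Lambda(s)$ set if $\|\phi\|_s\le c\|\phi\|_2$ on $\mathcal P_E$. Hölder's inequality then gives $\|\phi\|_s\le c'\|\phi\|_1$, and therefore

$$E\text{ is a }\Lambda(s)\text{ set}\ \Longrightarrow\ K_q(E)<\infty\ \text{ for all } q\le s. \tag{2.3}$$

**Lemma 2.1.** *Suppose that $K_q(E)=\infty$. Then $K_q(E\cap m\mathbb N)=\infty$ for every $m$, and $K_q(E')=\infty$ for some thin $E'\subset E$.*

**Proof.** For $\phi\in\mathcal P_E$, put $\psi(t)=\sum_{j=0}^{m-1}\phi(t+j/m)$. Then $\psi\in\mathcal P_{E\cap m\mathbb N}$, and

$$\|\psi_-\|_q\le m\|\phi_-\|_q,\qquad \|\psi\|_q\ge\|\phi_+\|_q-m\|\phi_-\|_q.$$

This proves the first claim. Starting from $m_0=1$, choose a finite $F_k\subset E\cap m_{k-1}\mathbb N$ with $K_q(F_k)\ge k$. Then choose a multiple $m_k$ of $m_{k-1}$ with $m_k\ge k(1+2|F_1\cup\dots\cup F_k|)$. The set $E'=\bigcup F_k$ has $r_{E'}(m_k)\le m_k/k$. □

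We also recall a standard property of Riesz products.

**Lemma 2.2.** *Let $\lambda_1,\dots,\lambda_d\in\mathbb N$ satisfy $\lambda_{i+1}>3\lambda_i$. Let $\Lambda$ be the set of numbers $\lambda_i+\sum_{j<i}\epsilon_j\lambda_j$ with $\epsilon_j\in\{0,\pm1\}$. Then*

$$\Pi(t)=\prod_{i=1}^d(1+\cos2\pi\lambda_it)-1$$

*belongs to $\mathcal P_\Lambda$, $\Pi\ge-1$, and $\|\Pi\|_q\ge c_q\sqrt d$ for $1<q\le\infty$, with $c_q>0$.*

**Proof.** Only the last claim needs proof. The function $g=\sum_i\cos2\pi\lambda_it$ has $\int\Pi g=d/2$. The inequality for lacunary series [23, Chapter V] gives $\|g\|_p\le c_p'\sqrt d$. □

## 3. Characterization of the constraint qualification

We first show that (2.2) plays the role of the finite rank assumption in [15, Proposition 5.1(i)].

**Proposition 3.1.** *If $K=K_q(E)<\infty$, then $Au\in\operatorname{int}A(C)$ for every $u\in\operatorname{qri}C$.*

**Proof.** Let $H=\{y\in L_p:\hat y=0\text{ on }\pm E\}$. Its annihilator consists of the $v\in L_q$ with spectrum in $\pm E$. Fejér means extend (2.2) to these $v$. If $0\le w\in L_q$ and $v\in H^\perp$, then $v_-\le|w-v|$, so $\|w\|_q\le(K+1)\|w-v\|_q$. Hence

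$$\|w\|_q\le\sup\Big\{\int wy:\ y\in H,\ \|y\|_p\le K+1\Big\}.$$

By separation, the unit ball of $L_p$ lies in the closure of $\{y\in H:\|y\|_p\le K+1\}-C$. Successive approximation now gives, for every $g\in L_p$, an element $y\in H$ with $y\ge-g$ and $\|y\|_p\le L\|g\|_p$, where $L=2(K+1)$. Since $y-\int y\in N_E$, we get

$$g+L\|g\|_p\in C+N_E\qquad(g\in L_p). \tag{3.1}$$

Let $u>0$ a.e., and choose $s>0$ with $L\|(1-su)_+\|_p\le\frac12$. Applying (3.1) to $-(1-su)_+$, which is at most $su-1$, gives $su-\frac12\in C+N_E$. Divide by $s$ and add (3.1). It follows that $u+g\in C+N_E$ whenever $L\|g\|_p\le1/(2s)$. □

For the converse we construct a program whose only candidate for a multiplier lies outside $L_q$.

**Proposition 3.2.** *Suppose that $E$ is thin and $K_q(E)=\infty$. Then there is a program $(\mathrm P_E)$ with linear objective that satisfies (CQ1) and has a solution at which (2.1) fails.*

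**Proof.** *Construction.* Put $m_0=1$. Given $m_{k-1}$, Lemma 2.1 provides $\phi_k\in\mathcal P_{E\cap m_{k-1}\mathbb N}$ with

$$\|\phi_k\|_q=1,\qquad\|(\phi_k)_-\|_q\le16^{-k}.$$

Thus $\|\phi_k\|_1\le2\cdot16^{-k}$. The set $B_k=\{|\phi_k|>4^{-k}\}$ is a finite union of arcs, of measure at most $2\cdot4^{-k}$. So the complement of $B_1\cup\dots\cup B_k$ contains an arc. Since $E$ is thin, we can choose a multiple $m_k$ of $m_{k-1}$ such that this arc contains a half-open arc $I_k$ of length $r_k/m_k<1$, where $r_k=r_E(m_k)$. Set

$$Z=\bigcup_kB_k,\qquad T_k=\mathbb T\setminus\bigcup_{j>k}B_j,\qquad x^*=1_{\mathbb T\setminus Z},\qquad b=Ax^*.$$

The set $T_k$ is invariant under translation by $1/m_k$. Also $|T_k|\to1$ and $Z\cap T_k\cap I_k=\emptyset$.

Let $J_k$ be the initial subarc of $I_k$ of length $1/m_k$. Each point of $\mathbb T$ is uniquely $t+j/m_k$ with $t\in J_k$ and $0\le j<m_k$. It lies in $I_k$ exactly when $j<r_k$. If $R_k$ denotes the set of residues of $E_0$ modulo $m_k$, then the Vandermonde matrix

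$$\big(e(nj/m_k)\big)_{n\in R_k,\ 0\le j<r_k} \tag{3.2}$$

is invertible.

*Verification of (CQ1).* By (3.2) there are unique numbers $a_j$, $0\le j<m_k$, such that $a_j=1$ for $j\ge r_k$ and $\sum_ja_je(nj/m_k)=0$ for $n\in R_k$. They are real because $R_k=-R_k$. Define $g_k(t+j/m_k)=a_j$ for $t\in J_k$. The invariance of $T_k$ gives $g_k1_{T_k}\in N_E$. Moreover, $g_k1_{T_k}=1_{T_k}$ on $Z$. Therefore

$$h=\sum_{k\ge1}2^{-k-1}g_k1_{T_k}/\|g_k\|_\infty$$

belongs to $N_E$, satisfies $|h|\le\frac12$, and is positive a.e. on $Z$. So $x^*+h$ is feasible and strictly positive.

*The objective.* Put

$$\psi=\sum_k2^k\big((\phi_k)_+1_Z-\phi_k\big),\qquad\Phi=\sum_k2^k\phi_k .$$

The bracket equals $(\phi_k)_-$ on $Z$, and has modulus at most $4^{-k}$ off $Z$. So the first series converges in $L_q$. The second converges in $L_1$. However, $\Phi\notin L_q$, because $\sum_j2^j(\phi_j)_-\in L_q$ and

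$$\Phi+\sum_j2^j(\phi_j)_-\ge2^k(\phi_k)_+\qquad\text{for every }k.$$

For feasible $x$ we have $\int\phi_k(x-x^*)=0$, and so

$$\int\psi(x-x^*)=\sum_k2^k\int_Z(\phi_k)_+x\ge0 .$$

Thus $x^*$ minimizes $f(x)=\int\psi x$.

*Failure of (2.1).* Suppose that $\psi=w-v$ as in (2.1). Off $Z$ we have $w=0$ and $\psi=-\Phi$. Hence $y=\Phi-v\in L_1$ vanishes off $Z$ and has spectrum in $E_0$. The spectral condition gives

$$y(t+j/m_k)=\sum_{n\in R_k}c_n(t)e(nj/m_k)\qquad\text{for a.e. }t\in J_k,$$

with suitable coefficients $c_n(t)$. For a.e. $t\in J_k\cap T_k$, the left side vanishes for $j<r_k$. By (3.2) it vanishes for all $j$. So $y=0$ a.e. on each $T_k$, and $\Phi=v\in L_q$, a contradiction. □

For $p>1$ we may instead use $f(x)=\|x-x_0\|_p$ with $x_0=x^*-|\psi|^{q-1}\operatorname{sign}\psi$. Its gradient at $x^*$ is a positive multiple of $\psi$. The failure therefore occurs already in best interpolation.

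**Theorem 3.1.** *For $E\subset\mathbb N$ and $1\le p<\infty$, the following are equivalent:*

(a) *$p\in\mathcal S(E)$;*

(b) *$A(\operatorname{qri}C)\subset\operatorname{int}A(C)$;*

(c) *$K_q(E)<\infty$.*

*If $E$ is thin, they are also equivalent to the validity of (CQ1) for $(E,p)$ alone.*

**Proof.** Proposition 3.1 shows that (c) implies (b). Condition (b) passes to subsets of $E$, since $N_E$ then increases. Under (b), (CQ1) gives $b\in\operatorname{int}A(C)$. As $C$ is closed and $A$ is onto, (2.1) follows from [15, Theorem 5.1]. Thus (b) implies (a). Lemma 2.1 and Proposition 3.2 show that (a) implies (c), and Proposition 3.2 gives the last assertion. □

## 4. Frequency sets I: arithmetic examples

A set $E$ is a *van der Corput set* if a real sequence $(u_n)$ is uniformly distributed modulo one whenever $(u_{n+h}-u_n)_n$ is so for every $h\in E$. By [16, 19] (see also [17, Chapter 2]), this is equivalent to each of the following:

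(i) for every $\varepsilon>0$, some $\phi\in\mathcal P_E$ has $\phi(0)=1$ and $\phi\ge-\varepsilon$;

(ii) no finite positive measure $\mu$ with $\hat\mu=0$ on $E$ has an atom at $0$.

**Theorem 4.1.** *We have $1\in\mathcal S(E)$ if and only if $E$ is not a van der Corput set. In that case $\mathcal S(E)=[1,\infty)$.*

**Proof.** Condition (i) gives $K_\infty(E)=\infty$. If (ii) fails, we may normalize so that $\mu\ge\delta_0$. For $\phi\in\mathcal P_E$ we have $\mu*\phi=0$, so

$$\phi_+\le\mu*\phi_+=\mu*\phi_- .$$

Hence $K_q(E)\le1+\|\mu\|$ for every $q$. Apply Theorem 3.1. □

Shifted primes can now be classified completely.

**Theorem 4.2.** *For $a\in\mathbb Z$, let $E=\{\ell+a:\ell\text{ prime}\}\cap\mathbb N$. If $a\ne\pm1$, then $\mathcal S(E)=[1,\infty)$. If $a=\pm1$, then $\mathcal S(E)=\emptyset$.*

**Proof.** If $a\neq\pm1$, then $E$ misses $m\mathbb N$ for some $m$. Indeed, we can take $m=4$ if $a=0$, and a large multiple of $|a|$ otherwise. The measure $\sum_{j<m}\delta_{j/m}$ violates (ii).

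Let $a=\pm1$, and fix $d$. We use the theorem of Green, Tao and Ziegler [11, 12, 13]. It states that finitely many integer affine forms with pairwise nonproportional linear parts take simultaneous prime values, provided that no prime divides their product at every integer point. The point may be chosen in any nonempty open convex cone on which the linear parts are positive.

Apply this to the forms $\lambda_i+\sum_{j<i}\epsilon_j\lambda_j-a$, with $\epsilon_j\in\{0,\pm1\}$, on the cone $\lambda_1>0$, $\lambda_{i+1}>3\lambda_i$. There is no local obstruction, since all the forms equal $-a$ at the origin. We obtain a set $\Lambda\subset E$ as in Lemma 2.2. Thus $K_q(E)\ge c_q\sqrt d$ for every $d$. □

The squares form a van der Corput set [16]; see [9] for recent quantitative results. We now show that nearly nonnegative polynomials with square frequencies exist in $L_q$ for every $q>4$. Under Rudin's conjecture [18] that the squares form a $\Lambda(s)$ set for all $s<4$, the exponent $4$ is sharp.

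**Theorem 4.3.** *Let $E=\{n^2:n\in\mathbb N\}$. Then (CQ1) is not valid for $(E,p)$ when $1\le p<4/3$. If Rudin's conjecture holds, it is valid for all $4/3<p<\infty$.*

**Proof.** The second assertion follows from (2.3). By Theorems 3.1 and 4.1, it remains to show that $K_q(E)=\infty$ for $4<q<\infty$. We build a Riesz product whose frequencies are squares at all small primes, and then transfer it to true squares.

Fix large $L$ and $d$. Let $P$ be $8$ times the product of the odd primes up to $L$, and let $Q=P^{2d}$. Choose $\lambda_i=P^{2(d-i)}\mu_i$ with $\mu_i\equiv1\pmod P$, $\mu_i>0$ and $\lambda_{i+1}>3\lambda_i$. Let $\Lambda$ and $\Pi$ be as in Lemma 2.2, and write

$$\Pi=\operatorname{Re}F,\qquad F(t)=\sum_{\lambda\in\Lambda}a_\lambda e(\lambda t).$$

Each $\lambda\in\Lambda$ equals $P^{2j}\mu$ with $j<d$ and $\mu\equiv1\pmod P$. So, for each prime $\ell\mid P$, the coset $\lambda+Q\mathbb Z_\ell$ consists of $\ell$-adic squares of a fixed valuation.

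Let $\rho_\lambda>0$ be the density of the solutions of $n^2\equiv\lambda\pmod Q$. For $\xi\in\mathbb Q/\mathbb Z$, let $G_\lambda(\xi)$ be the mean of $e(n^2\xi)$ over these solutions. Write $\xi=\xi_1+\xi_2$, where the denominator of $\xi_1$ divides a power of $P$ and the denominator $r$ of $\xi_2$ is prime to $P$.

For $\ell\mid P$, squaring maps the $\ell$-adic solution set two-to-one onto $\lambda+Q\mathbb Z_\ell$, with $|2n|_\ell$ constant. It therefore preserves normalized Haar measure. The Chinese remainder theorem gives

$$G_\lambda(\xi)=\begin{cases}e(\lambda\xi_1)G(\xi_2),&Q\xi_1=0,\\0,&\text{otherwise,}\end{cases} \tag{4.1}$$

where $G(\xi_2)=r^{-1}\sum_{n=1}^re(n^2\xi_2)$ has modulus $r^{-1/2}$.

Fix an even real $\eta\in C_c^\infty(-\frac12,\frac12)$ with $\hat\eta\ge0$ and $\hat\eta(0)=1$. Put

$$W_\lambda(t)=\frac1{\rho_\lambda X}\sum_{n\ge1,\ n^2\equiv\lambda\,(Q)}2n\,\eta\Big(\frac{n^2}X-\lambda\Big)e(n^2t),\qquad\phi_X=\operatorname{Re}\sum_{\lambda\in\Lambda}a_\lambda W_\lambda\in\mathcal P_E .$$

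Splitting into residue classes and taking Riemann sums gives, as $X\to\infty$,

$$W_\lambda(\xi+\beta/X)\to G_\lambda(\xi)e(\lambda\beta)\hat\eta(\beta), \tag{4.2}$$

for each rational $\xi$, locally uniformly in $\beta$.

Let $M$ be an integer of order $\sqrt X$ exceeding every $n$ that occurs. By Dirichlet's theorem, $\mathbb T$ is covered by the arcs $|t-a/r|\le1/(rM)$ with $r<M$ and $(a,r)=1$. On such an arc, Weyl's inequality for smooth sums gives

$$|W_\lambda(t)|\le c\,r^{-1/2}(1+X|t-a/r|)^{-1/2},$$

with $c$ independent of $X$. (See [6, Lemma 3.18], which is uniform in an additional linear phase; expand the weight and the congruence in additive characters.)

Since $q>4$, we have $\sum_rr^{1-q/2}\int(1+|\beta|)^{-q/2}d\beta<\infty$. So the contribution to $X\|\phi_X\|_q^q$ from $r>R$ or $X|t-a/r|>R$ tends to zero as $R\to\infty$, uniformly in $X$. Now (4.1) and (4.2) yield

$$\lim_{X\to\infty}X\|(\phi_X)_\pm\|_q^q=\sum_{\xi_2}\int_{\mathbb T}\big(\operatorname{Re}(G(\xi_2)F)\big)_\pm^q\,\Omega\,dt,\qquad\Omega(t)=\sum_{j\in\mathbb Z}\hat\eta(t-j/Q)^q .$$

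For large $Q$, the function $\Omega/Q$ lies between two positive constants depending only on $\eta$ and $q$. The term $\xi_2=0$ involves $\operatorname{Re}F=\Pi\ge-1$. Every other $\xi_2$ has denominator greater than $L$. Finally, $\|F\|_q\le c\|\Pi\|_q$ by the theorem of M. Riesz [23, Chapter VII]. Therefore

$$\lim_{X\to\infty}\frac{\|(\phi_X)_-\|_q^q}{\|\phi_X\|_q^q}\le c\Big(\|\Pi\|_q^{-q}+\sum_{r>L}r^{1-q/2}\Big),$$

where now $c$ depends only on $\eta$ and $q$. By Lemma 2.2, the right side tends to zero as $L,d\to\infty$. □

## 5. Frequency sets II: dependence on the exponent

We shall assemble frequency sets from independent blocks, using a version of the usual lacunary substitution.

**Lemma 5.1.** *Let $\Gamma_k\subset\mathbb Z^{d_k}\setminus\{0\}$, $k\ge1$, be finite symmetric sets. Consider the finite sums $\Psi=\sum_k\Psi_k(\theta^{(k)})$, where $\Psi_k$ is a real trigonometric polynomial with spectrum in $\Gamma_k$, and the $\theta^{(k)}$ are independent and uniform on $\mathbb T^{d_k}$. There is a thin set $E$ such that, for each $1<q\le\infty$, $K_q(E)<\infty$ if and only if*

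$$\|\Psi\|_q\le K\|\Psi_-\|_q \tag{5.1}$$

*for some $K$ and all such $\Psi$.*

**Proof.** List the coordinates, block by block, as $\theta_1,\theta_2,\dots$. Choose $1=m_1\mid m_2\mid\cdots$ with sufficiently large ratios, and put $\phi(t)=\Psi(m_1t,m_2t,\dots)$. The map $\gamma\mapsto\sum\gamma_im_i$ is then injective and nonzero on the disjoint union of the $\Gamma_k$. Write its image as $E\cup(-E)$. Then $\Psi\mapsto\phi$ is a bijection onto $\mathcal P_E$. If $\theta_i$ begins block $k+1$, then $r_E(m_i)\le1+|\Gamma_1|+\dots+|\Gamma_k|$. So $E$ is thin when the ratios are large.

For uniform $t\in[0,1)$, the digits $D_i=\lfloor m_{i+1}t\rfloor\bmod(m_{i+1}/m_i)$ are independent and uniform. Take further independent uniform variables $U_i\in[0,1)$, and realize $\theta_i$ as $(D_i+U_i)m_i/m_{i+1}$. Then $\theta_i$ is within $m_i/m_{i+1}$ of $m_it$ modulo one.

The Lipschitz constant of $\Psi_k$ is at most $L_k\|\Psi_k\|_1$, where $L_k$ depends only on $\Gamma_k$. Conditional expectation gives $\|\Psi_k\|_1\le\|\Psi\|_1$. For large ratios we therefore have, pointwise and for every $\Psi$,

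$$|\phi-\Psi|\le\tfrac14\|\Psi\|_1\le\tfrac12\|\Psi_-\|_q .$$

So $\|\phi\|_q$ is within a factor $2$ of $\|\Psi\|_q$, and $\|\phi_-\|_q$ is within a factor $2$ of $\|\Psi_-\|_q$. □

**Theorem 5.1.** *For every $p_0\in(1,2)$ there is a thin set $E$ with $\mathcal S(E)=[p_0,\infty)$.*

**Proof.** Let $s>2$ be conjugate to $p_0$. Form $S_M\subset\{1,\dots,M\}$ by selecting each integer independently with probability $\delta=M^{2/s-1}$. Bourgain's theorem [5] (see also [20]) states that, with probability at least $\frac12$, the $\Lambda(s)$ constant of $S_M$ is bounded by a number depending only on $s$. Write

$$\psi_M(\theta)=2\sum_{n\in S_M}(1-n/M)\cos2\pi n\theta=\delta(\mathcal F_M(\theta)-1)+Y_M(\theta),$$

where $\mathcal F_M\ge0$ is the Fejér kernel. Bernstein's inequality for independent sums, applied on a grid of $O(M)$ points, gives $\|Y_M\|_\infty\le cM^{1/s}\sqrt{\log M}$ with probability tending to one. For each large $M$, fix $S_M$ with both properties. Apply Lemma 5.1 to the blocks $S_M\cup(-S_M)$.

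The Marcinkiewicz–Zygmund inequality gives

$$\|\Psi\|_s\le c\Big(\sum_k\|\Psi_k\|_s^2\Big)^{1/2}\le c'\|\Psi\|_2.$$

As in (2.3), this proves (5.1) for $q\le s$. For $q>s$, we have $\|\delta\mathcal F_M\|_q\ge cM^{2/s-1/q}$ and $2/s-1/q>1/s$. Hence $\|(\psi_M)_-\|_q/\|\psi_M\|_q\to0$, and (5.1) fails. □

So far, increasing $p$ has only helped. To reverse this we use functions on the cube $\{-1,1\}^n$ whose Walsh spectrum lies on high levels. The closest earlier work is that of Heilman and Ivanisvili [14], who showed that such spaces violate heat smoothing in $L_q$ for $1<q<2$. Their examples have a small Laplacian. We need information about signs, which we obtain from a different construction.

**Lemma 5.2.** *Let $1<q<2$ and $\varepsilon>0$. For $n$ divisible by $4$, let $H\subset\{-1,1\}^n$ be the set of points with exactly $n/4$ negative coordinates, and let $\omega$ be its probability. For all large such $n$ there is a real function*

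$$\psi=1_H+\psi_1+\psi_2,\qquad\|\psi_1\|_2^2\le\varepsilon^2\omega,\qquad\|\psi_2\|_q^q\le\varepsilon^q\omega,$$

*which is a combination of Walsh functions $\prod_{i\in S}x_i$ with $|S|\ge3n/4$.*

**Proof.** We use functions depending only on the number $j$ of negative coordinates. Put $\omega_j=2^{-n}\binom nj$. For a sequence $\zeta$ supported in $[-n/4,3n/4]$, define

$$U\zeta(j)=\zeta(j-n/4)\sqrt{\omega/\omega_j}.$$

Then $U\delta_0=1_H$ and $\|U\zeta\|_2^2=\omega\|\zeta\|_{\ell_2}^2$.

Let $T$ be the average of the $n$ sign changes of a single coordinate. Its eigenvalue on level $|S|$ is $1-2|S|/n$. The operator $J_n=U^{-1}TU$, extended by zero to $\ell_2(\mathbb Z)$, is a symmetric tridiagonal contraction with zero diagonal. Its entry between $j-n/4$ and $j+1-n/4$ is $\sqrt{(j+1)(n-j)}/n$. Hence $J_n$ converges strongly to

$$J\zeta(i)=\tfrac{\sqrt3}4\big(\zeta(i-1)+\zeta(i+1)\big),$$

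which has Fourier symbol $\frac{\sqrt3}2\cos2\pi\tau$. Put $\chi(x)=(-x-\frac12)_+$. Then $\chi(J_n)\to\chi(J)$ strongly, and the symbol of $\chi(J)$ is positive on an arc.

Consider the convex set of all $\chi(J)y-z$, where $y,z$ are real finitely supported sequences and

$$\sum_i|z(i)|^q\,3^{(1-q/2)i}<\varepsilon^q. \tag{5.2}$$

We claim that it is dense in real $\ell_2(\mathbb Z)$. Otherwise some nonzero $w\in\ell_2$ is bounded above on it. Varying $y$ gives $\chi(J)w=0$. Taking $z$ supported at one point gives $|w(i)|\le c\,3^{\kappa i}$, where $\kappa=1/q-1/2>0$.

Thus $W(\sigma)=\sum_iw(i)\sigma^i$ is holomorphic for $3^{-\kappa}<|\sigma|<1$. As $|\sigma|\uparrow1$, it converges in $L_2$ to the Fourier series of $w$. This limit vanishes on an arc, since $\chi(J)w=0$. By Morera's theorem, $W$ extends holomorphically by zero across the arc. So $w=0$, a contradiction.

Choose such $y,z$ with $\|\chi(J)y-z-\delta_0\|_{\ell_2}<\varepsilon$. The same holds with $J_n$ for large $n$. Set

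$$\psi=U\chi(J_n)y=\chi(T)Uy,\qquad\psi_2=Uz,\qquad\psi_1=\psi-1_H-\psi_2 .$$

The spectral condition follows from the choice of $\chi$, and the bound for $\psi_1$ from $\|U\zeta\|_2^2=\omega\|\zeta\|_{\ell_2}^2$. Finally,

$$\|\psi_2\|_q^q=\omega\sum_i|z(i)|^q(\omega_{n/4+i}/\omega)^{1-q/2},$$

and $\omega_{n/4+i}/\omega\to3^i$ for each $i$. Apply (5.2). □

**Theorem 5.2.** *For every $p_0\in(1,2)$ there is a thin set $E$ with*

$$2\in\mathcal S(E)\subset[p_0,2].$$

*Thus (CQ1) is valid for $(\mathrm P_E)$ in $L_2$, and is not valid in $L_p$ for $1\le p<p_0$ or for $2<p<\infty$.*

**Proof.** Apply Lemma 5.1 to the blocks of Theorem 5.1, together with infinitely many copies of each set

$$\Gamma_{n,R}=\{\gamma\in\mathbb Z^n:\ |\gamma_i|\le R\text{ for all }i,\ \text{at least }3n/4\text{ of the }\gamma_i\text{ are odd}\}.$$

The blocks of Theorem 5.1 exclude $p<p_0$.

*Validity for $p=2$.* Let $\phi$ be real with spectrum in $\Gamma_{n,R}$. Let $T$ be the average of the $n$ translations by $\frac12$ in a single coordinate. This is a symmetric, positivity preserving contraction, and its eigenvalues on $\Gamma_{n,R}$ are at most $-\frac12$. Hence

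$$-\tfrac12\|\phi\|_2^2\ge\langle T\phi,\phi\rangle\ge-2\langle T\phi_+,\phi_-\rangle\ge-2\|\phi\|_2\|\phi_-\|_2 ,$$

so $\|\phi\|_2\le4\|\phi_-\|_2$. The other blocks have uniformly bounded $\Lambda(s)$ constants. Thus $\|\Psi_k\|_2\le K\|(\Psi_k)_-\|_2$ for all blocks, with a single $K$.

Given a sum $\Psi$ with $\sum\|\Psi_k\|_2^2=1$, put

$$y=\prod_k\big(1+(\Psi_k)_--\mathbb E(\Psi_k)_-\big).$$

The factors are independent and nonnegative, with mean one. So $\mathbb Ey^2\le\prod_k(1+\|\Psi_k\|_2^2)\le3$, and

$$K^{-2}\le\sum_k\|(\Psi_k)_-\|_2^2=-\mathbb E\,y\Psi\le\sqrt3\,\|\Psi_-\|_2 .$$

This proves (5.1) for $q=2$.

*Failure for $p>2$.* Let $1<q<2$ and $0<\varepsilon<1$. Take $\psi$ from Lemma 5.2, with $n$ so large that $\omega\le\varepsilon/2$. Let $\Psi$ be the sum of $M=\lfloor\varepsilon/\omega\rfloor$ independent copies of $\psi$. Then $\varepsilon/2\le M\omega\le\varepsilon$. Since $\psi$ has mean zero,

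$$\Psi=(\nu-M\omega)+Y_1+Y_2,$$

where $\nu$ counts the copies falling in $H$, and $Y_i$ is the sum of the centered copies of $\psi_i$.

We have $\|Y_1\|_q\le\|Y_1\|_2\le\varepsilon$. The inequality of von Bahr and Esseen [1] states that $\mathbb E|\sum X_k|^q\le2\sum\mathbb E|X_k|^q$ for independent centered variables and $1\le q\le2$. It gives $\|Y_2\|_q\le4\varepsilon$. Since $\nu$ is a nonnegative integer, $\mathbb E\nu^q\ge\mathbb E\nu\ge\varepsilon/2$. Therefore

$$\|\Psi_-\|_q\le6\varepsilon,\qquad\|\Psi\|_q\ge(\varepsilon/2)^{1/q}-6\varepsilon .$$

The ratio $\|\Psi\|_q/\|\Psi_-\|_q$ is unbounded as $\varepsilon\to0$.

Now substitute $x_i=\operatorname{sign}\cos2\pi\theta_i$ in $\psi$. This preserves its distribution, and each resulting frequency has at least $3n/4$ odd coordinates. The Fourier partial sums have spectrum in $\Gamma_{n,R}$ and converge in $L_2$, hence in $L_q$. So $\Psi$ is an $L_q$ limit of sums admitted in Lemma 5.1, and (5.1) fails. □

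## 6. Conclusion

For the programs $(\mathrm P_E)$, the one-sided inequality (2.2) is exactly what replaces finiteness or local compactness in (CQ1), once we require validity for every subsystem. For thin sets that requirement is automatic. Table 1 lists the consequences.

**Table 1.** Exponents for which (CQ1) is valid for $E$ and all its subsets

| Frequency set $E$ | $\mathcal S(E)$ |
|---|---|
| Not a van der Corput set, e.g. the primes | $[1,\infty)$ |
| Van der Corput set | does not contain $1$ |
| Primes shifted by $\pm1$ | $\emptyset$ |
| Squares | contained in $[4/3,\infty)$; contains $(4/3,\infty)$ under Rudin's conjecture |
| Sets of Theorem 5.1 | $[p_0,\infty)$ |
| Sets of Theorem 5.2 | contains $2$; contained in $[p_0,2]$ |

We have not decided the squares unconditionally for $p\ge4/3$, nor the sets of Theorem 5.2 for $p_0\le p<2$. We also do not know whether $\mathcal S(E)$ is always an interval, or whether it can equal $\{2\}$.
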